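\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\OO}{\mathcal O}
\newcommand{\conj}[1]{\overline{#1}}
\newcommand{\red}[1]{\widetilde{#1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openproblem}[theorem]{Open Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Equicorrelational sequences of roots of unity]{Classifying and counting equicorrelational sequences of roots of unity of prime order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Katz, Rahman, and Ward classified the sequences over a self-conjugate subfield of $\C$ that share an aperiodic autocorrelation function. For a sequence of $m$th roots of unity, with $m$ a prime power, we determine which sequences on their list stay in that alphabet: they correspond to the points of an explicit lattice in a box. For prime $p$, we then count the $p$-ary sequences of length $\ell$ that are equivocal, that is, not determined among $p$-ary sequences by their autocorrelation up to the trivial symmetries. For each odd prime $p$ there are at most $p^{\ell/3+o(\ell)}$ of them, and this is sharp for lengths divisible by $3$. For binary sequences we prove an upper bound of $1.2721^\ell$ for large $\ell$, and a lower bound of $2^{\ell/3-1}$ for multiples $\ell\geq 9$ of $3$, where $2^{1/3}=1.2599\ldots$. We also show that no binary sequence of length $q$ or $2q$ is equivocal when $q$ is an odd prime whose unit group is generated by $2$ and $-1$.
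\end{abstract}
\maketitle

\section{Introduction}

An instrument that records only intensities reveals the modulus of a Fourier transform but not its phase. For a finite discrete signal, this is the same information as the aperiodic autocorrelation. A generic complex signal shares its autocorrelation with exponentially many essentially different signals \cite{BP}. The signals used in radar and communications, however, often have roots of unity as their terms. We ask which ambiguities survive in such an alphabet, and how many sequences they affect.

We use the terminology of Katz, Rahman, and Ward \cite{KRW}. A {\it sequence} is a Laurent polynomial $f=\sum_j f_jz^j$ over $\C$. Its {\it conjugate} is $\conj f=\sum_j\conj{f_j}z^{-j}$, and its {\it autocorrelation function} is $f\conj f$. Sequences $f$ and $g$ are {\it equicorrelational} if $f\conj f$ is a positive multiple of $g\conj g$. They are {\it trivially} so if $g$ is a nonzero monomial times $f$ or $\conj f$. A {\it generalized palindrome} is a sequence that is a monomial times its own conjugate.

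Let $\mu_m$ be the group of $m$th roots of unity. An {\it $m$-ary sequence of length $\ell$} has $\ell$ consecutive terms in $\mu_m$ and all other terms zero; it is {\it binary} if $m=2$. We call an $m$-ary sequence {\it equivocal} if it is nontrivially equicorrelational to another $m$-ary sequence. The {\it volume} of its class is the number of $m$-ary sequences equicorrelational to it, counted up to trivial equicorrelationality.

A polynomial is {\it normalized} if its constant coefficient is $1$. Every $m$-ary sequence is uniquely $\omega z^if$ with $\omega\in\mu_m$, $i\in\Z$, and $f$ a normalized $m$-ary sequence. For a normalized $h$ with leading coefficient $\eps(h)$, put
\[
h^*=z^{\deg h}\,\conj h\big/\conj{\eps(h)}.
\]
This is a multiplicative involution on normalized polynomials, and it fixes exactly the generalized palindromes.

Let $m>1$ be a power of a prime $p$. Put $\zeta=e^{2\pi i/m}$, $F=\Q(\zeta)$, $\OO=\Z[\zeta]$, and $\lambda=1-\zeta$, so that $\OO/\lambda\OO=\F_p$. We write $\red h\in\F_p[z]$ for the reduction of $h\in\OO[z]$. A normalized $m$-ary sequence factors in $F[z]$ as
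\begin{equation}\label{factorization}
f=P\prod_{j=1}^n G_j^{b_j}(G_j^*)^{c_j},
\end{equation}
where $G_1,\ldots,G_n,G_1^*,\ldots,G_n^*$ are distinct normalized irreducibles, $b_j+c_j>0$, and every irreducible factor of $P$ is a generalized palindrome. All these factors lie in $\OO[z]$ (Lemma \ref{integral}). The main theorem of \cite{KRW} says that, up to monomial factors, the sequences over $F$ equicorrelational to $f$ are the $N=\prod_j(b_j+c_j+1)$ polynomials
\[
f^{(x)}=f\prod_{j=1}^n(G_j^*/G_j)^{x_j},\qquad x\in\mathcal B_f=\{x\in\Z^n:-c_j\leq x_j\leq b_j\text{ for all }j\}.
\]
It does not say which of these are $m$-ary, so it gives only a necessary condition, $N\geq3$, for $f$ to be equivocal. Our first result supplies the exact condition.

\begin{theorem}\label{classification}
Let $m>1$ be a power of a prime $p$, and let $f$ be a normalized $m$-ary sequence, factored as in \eqref{factorization}. Let $\Lambda_f$ be the subgroup of all $x\in\Z^n$ such that
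\[
\prod_{j=1}^n|\eps(G_j)|^{x_j}=1\qquad\text{and}\qquad \prod_{j=1}^n\Bigl(\red{G_j^*}\big/\red{G_j}\Bigr)^{x_j}=1\ \text{ in }\F_p(z).
\]
The $m$-ary sequences equicorrelational to $f$ are exactly the $\omega z^if^{(x)}$ with $\omega\in\mu_m$, $i\in\Z$, and $x\in\Lambda_f\cap\mathcal B_f$. If $N'=|\Lambda_f\cap\mathcal B_f|$, then the class of $f$ has volume $\lceil N'/2\rceil$, and $f$ is equivocal if and only if $N'\geq3$. For $m\in\{2,3,4\}$, the first condition defining $\Lambda_f$ always holds.
\end{theorem}

\begin{remark}
Describing equicorrelational pairs by reversing a factor is classical; see Rosenblatt and Seymour \cite{RS}. Controlling the resulting coefficients through the Euclidean norm is an idea of Ljunggren \cite{Lj}, developed by Filaseta \cite{Fi}. For polynomials with coefficients in $\{0,1\}$, reversing a rational factor always preserves the alphabet. For roots of unity it need not, and $\Lambda_f$ records the obstruction.
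\end{remark}

Our main result measures how often $N'\geq3$. Let $E_p(\ell)$ be the number of equivocal $p$-ary sequences with support $\{0,\ldots,\ell-1\}$, and put
\[
\kappa_2=\Bigl(\frac{1+\sqrt5}2\Bigr)^{1/2}=1.27201\ldots,\qquad \kappa_p=p^{1/3}\ \text{ for odd }p.
\]

\begin{theorem}\label{count}
For each prime $p$ there is a constant $C_p$ such that
\[
E_p(\ell)\leq\kappa_p^{\ell}\exp(C_p\,\ell/\log\ell)\qquad\text{for all }\ell\geq2.
\]
If $3\mid\ell$ and $\ell\geq9$, then $E_p(\ell)\geq(1-1/p)\,p^{\ell/3}$. In particular,
\[
\limsup_{\ell\to\infty}E_p(\ell)^{1/\ell}=p^{1/3}\qquad\text{for every odd prime }p.
\]
\end{theorem}

For $p=2$ we do not determine this upper limit; the theorem places it between $1.2599$ and $1.2721$. Open Problem 1.8 of \cite{KRW} asks whether $E_2(\ell)/2^\ell$ tends to $0$. By Theorem \ref{count}, it is less than $0.637^\ell$ for large $\ell$.

\begin{remark}
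The closest earlier result that we know is due to Kogler \cite[Theorem 1.3]{Ko}. It concerns a different alphabet: among sequences of $0$s and $1$s of length $\ell$ with both end terms $1$, only $O(12^{\ell/4})$ fail to be determined up to reversal by their autocorrelation. Here $12^{1/4}=1.861\ldots$. Like Kogler, we reverse a factor and expose coefficients one at a time, but his argument counts factorizations modulo $2$, while ours counts the factors in characteristic $0$. For $\pm1$ sequences, Breuillard and Varj\'u \cite[Theorem 2]{BV} deduced from the Riemann hypothesis for Dedekind zeta functions that the noncyclotomic part is irreducible with probability $1-O(e^{-c\sqrt\ell/\log\ell})$. This gives $E_2(\ell)=o(2^\ell)$, but no exponential saving.
\end{remark}

In the search of binary lengths up to $44$ reported in \cite{KRW}, no class of volume greater than $1$ contained a palindrome or an antipalindrome, and none had odd volume. We explain the first observation for all lengths and the second for odd lengths.

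\begin{corollary}\label{volumes}
Let $m>1$ be a power of a prime $p$.
\begin{enumerate}
\item[(i)] No $m$-ary generalized palindrome is equivocal.
\item[(ii)] If $m\in\{2,3,4\}$ and $p\nmid\ell$, then the class of every $m$-ary sequence of length $\ell$ has volume a power of $2$.
\end{enumerate}
\end{corollary}

A positive integer is {\it equivocal} if it is the length of an equivocal binary sequence, and {\it unequivocal} otherwise.

\begin{proposition}\label{lengths}
Every unequivocal number is $1$, $8$, a prime, or twice a prime. If $q$ is an odd prime and $(\Z/q\Z)^\times$ is generated by $2$ and $-1$, then both $q$ and $2q$ are unequivocal.
\end{proposition}

The second statement accounts for every unequivocal number found in \cite{KRW} other than $1$, $2$, $4$, and $8$.

\begin{remark}
When $2$ is a primitive root modulo $q$, the claim for length $q$ already follows from the known fact that all binary sequences of that length are irreducible; see \cite{BHKP}. Hooley \cite{Ho} deduced from the Riemann hypothesis for Dedekind zeta functions that there are infinitely many such primes, and an unconditional proof is announced in the preprint \cite{OA}. Granting this, there are infinitely many unequivocal numbers, which answers Open Problem 1.7 of \cite{KRW}. None of our proofs uses these results.
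\end{remark}

Two questions about binary sequences remain.

\begin{openproblem}
Is $\limsup_{\ell\to\infty}E_2(\ell)^{1/\ell}=2^{1/3}$?
\end{openproblem}

\begin{openproblem}
Are there infinitely many equivocal primes?
\end{openproblem}

Section \ref{prelim} collects algebraic preliminaries, and Section \ref{classproof} proves Theorem \ref{classification}. Section \ref{ratio} bounds the number of equicorrelational pairs with a given ratio. Section \ref{countproof} shows that few ratios are needed and deduces Theorem \ref{count}. Sections \ref{volumeproof} and \ref{lengthproof} prove Corollary \ref{volumes} and Proposition \ref{lengths}.

\section{Preliminaries}\label{prelim}

We keep the notation $m,p,\zeta,F,\OO,\lambda$ of the Introduction. Let $d=[F:\Q]$, and let $\sigma$ range over the $d$ automorphisms of $F$. They commute with complex conjugation and act on polynomials coefficientwise. Every element of $\mu_m$ is $1$ modulo $\lambda$, so every normalized $m$-ary sequence of length $\ell$ reduces to
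\[
J_\ell=1+z+\cdots+z^{\ell-1}.
\]
For normalized $h\in\F_p[z]$, put $h^*=z^{\deg h}h(1/z)/\eps(h)$.

\begin{lemma}\label{roots}
\begin{enumerate}
\item[(i)] If $y\in\OO$ and $y\equiv1\pmod\lambda$, then $\sum_\sigma|\sigma y|^2\geq d$, with equality only if $y\in\mu_m$.
\item[(ii)] If $m=p$, the elements of $\mu_p$ are distinct modulo $\lambda^2$.
\item[(iii)] If $x,y,x',y'\in\mu_p$ and $x-y=x'-y'\neq0$, then $x=x'$ and $y=y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), $y$ is nonzero, so $\prod_\sigma|\sigma y|\geq1$, and the inequality of arithmetic and geometric means applies. Equality forces $|\sigma y|=1$ for all $\sigma$. By Kronecker's theorem $y$ is then a root of unity in $F$, so $y\in\pm\mu_m$. For $p=2$ this set is $\mu_m$. For odd $p$ the congruence excludes $-\mu_m$.

Part (ii) follows from $\zeta^i\equiv1-i\lambda\pmod{\lambda^2}$.

For (iii), two unit vectors in the plane are determined up to order by their sum when it is nonzero. So $x'=x$ or $x'=-y$. The latter requires $-1\in\mu_p$, hence $p=2$, and then $-y=x$.
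\end{proof}

\begin{lemma}\label{integral}
Let $B\in F[z]$ be a normalized divisor of a normalized $m$-ary sequence $f$. Then $B,B^*\in\OO[z]$ and $\eps(B)\in\OO^\times$. Moreover, $\deg\red B=\deg B$ and $\red{B^*}=(\red B)^*$.
\end{lemma}
\begin{proof}
The end coefficients of $f$ are units, so its roots are algebraic units. Since $B$ is a product of factors $1-z/\rho$ with $\rho$ a root of $f$, its coefficients are integral and $\eps(B)$ is a unit. The remaining claims follow, because complex conjugation acts trivially on $\OO/\lambda\OO$.
\end{proof}

The lemma also covers divisors of $f^*$, which is itself a normalized $m$-ary sequence. We next decide when reversing a factor preserves the alphabet.

\begin{lemma}\label{flip}
Let $f$ be a normalized $m$-ary sequence.
\begin{enumerate}
\item[(i)] Every normalized $m$-ary $g$ equicorrelational to $f$ has the form $g=AB^*$, where $f=AB$ with $A,B\in F[z]$ normalized.
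\item[(ii)] For any factorization $f=AB$ into normalized elements of $F[z]$, the sequence $AB^*$ is equicorrelational to $f$. It is nontrivially so if and only if $A\neq A^*$ and $B\neq B^*$.
\item[(iii)] In (ii), $AB^*$ is $m$-ary if and only if $|\eps(B)|=1$ and $\red{B^*}=\red B$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the normalized polynomials $ff^*$ and $gg^*$ differ by a monomial factor, so they are equal. Write $f=AB$ and $g=AC$, with $A$ the normalized greatest common divisor. Then $BB^*=CC^*$ and $B,C$ are coprime. So $C$ divides $B^*$, and comparison of degrees gives $C=B^*$.

For (ii), the sequence $g=AB^*$ satisfies $g\conj g=|\eps(B)|^{-2}f\conj f$. It is trivially equicorrelational to $f$ exactly when $g=f$ or $g=f^*$, that is, when $B=B^*$ or $A=A^*$.

For (iii), let $f$ have length $\ell$. Suppose that $g$ is $m$-ary. The leading coefficients $\eps(A)\eps(B)$ and $\eps(A)/\conj{\eps(B)}$ both have modulus $1$, so $|\eps(B)|=1$. Also $\red g=J_\ell=\red f$, and we may cancel $\red A$.

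Conversely, the two conditions give $g\conj g=f\conj f$ and $\red g=J_\ell$. The constant coefficient in the first identity is $\sum_{j<\ell}g_j\conj{g_j}=\ell$. Summing over the automorphisms, we get $\sum_{j<\ell}\sum_\sigma|\sigma g_j|^2=d\ell$. Each $g_j$ with $0\leq j<\ell$ is $1$ modulo $\lambda$, so Lemma \ref{roots}(i) puts it in $\mu_m$.
\end{proof}

The last lemma uses the product construction of \cite[Section 5]{KRW}.

\begin{lemma}\label{product}
For $s\geq3$, at least $(m-1)m^{s-2}$ normalized $m$-ary sequences $A$ of length $s$ satisfy $A\neq A^*$. If $A$ and $B$ are such sequences, of lengths $s$ and $t$, then $A(z^t)B(z)$ is an equivocal $m$-ary sequence of length $st$.
\end{lemma}
\begin{proof}
If $A=A^*$, then $A_1=\conj{A_{s-2}}/\conj{A_{s-1}}$. Given $A_1,\ldots,A_{s-2}$, this holds for only one value of $A_{s-1}$, which proves the count. Both $A(z^t)B(z)$ and $A(z^t)B^*(z)$ are $m$-ary of length $st$, and Lemma \ref{flip}(ii) applies.
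\end{proof}

\section{Proof of Theorem \ref{classification}}\label{classproof}

By Lemma \ref{flip}(i) and unique factorization, every normalized $m$-ary sequence equicorrelational to $f$ is $f^{(x)}$ for a unique $x\in\mathcal B_f$. Given any $x\in\mathcal B_f$, put
\[
B=\prod_{x_j>0}G_j^{x_j}\prod_{x_j<0}(G_j^*)^{-x_j}.
\]
Then $B$ divides $f$, and $f^{(x)}=(f/B)B^*$. Since $|\eps(G_j^*)|=|\eps(G_j)|^{-1}$, the two conditions in Lemma \ref{flip}(iii) are precisely the two conditions defining $\Lambda_f$. This proves the first assertion.

The involution $*$ permutes the $N'$ normalized $m$-ary sequences in the class, and its orbits correspond to the trivial equicorrelationality classes. It sends $f^{(x)}$ to $f^{(b-c-x)}$, where $b=(b_j)$ and $c=(c_j)$, so it has at most one fixed point. The volume is therefore $\lceil N'/2\rceil$, which exceeds $1$ exactly when $N'\geq3$.

Finally, for $m\in\{2,3,4\}$ every unit of $\OO$ has modulus $1$, so $|\eps(G_j)|=1$ by Lemma \ref{integral}. \qed

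\section{Pairs with a prescribed ratio}\label{ratio}

In this section and the next, $m=p$ is prime. If $f$ and $g$ are normalized equicorrelational $p$-ary sequences, then $u=g/f$ has modulus $1$ on the unit circle. Since $\red f=\red g$, its power series lies in $1+\lambda z\OO[[z]]$. We bound the number of pairs that can share this ratio.

\begin{proposition}\label{fixed}
Let $u\neq1$ be a rational function of modulus $1$ on the unit circle whose power series lies in $1+\lambda z\OO[[z]]$. Let $X(u)$ be the set of $f$ such that both $f$ and $uf$ are $p$-ary sequences with support $\{0,\ldots,\ell-1\}$. Then $|X(u)|\leq\kappa_p^\ell$.
\end{proposition}
\begin{proof}
Assume that $X=X(u)$ is nonempty, and write $g=uf$ for $f\in X$. We reveal the terms of $f$ in order, and weight the choices as in the proof of Kraft's inequality.

\smallskip
{\it Step 1: the termwise ratios are fixed.}
For $0\leq j<\ell$, put $D_j=g_j/f_j\in\mu_p$. Modulo $\lambda^2$ we have
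\[
g-f=(u-1)f\equiv(u-1)J_\ell\qquad\text{and}\qquad g_j-f_j=(D_j-1)f_j\equiv D_j-1.
\]
By Lemma \ref{roots}(ii), $D_j$ is the same for every $f\in X$. Put $D_j=1$ for $j\geq\ell$.

Write $u=1+u_kz^k+\cdots$ with $k\geq1$ and $u_k\neq0$. Then $g_k-f_k=u_kf_0\neq0$. So $\eta=D_k$ is not $1$, and $u_k=\omega(\eta-1)$ for some $\omega\in\mu_p$. Define
\[
\alpha=\frac{g-\eta f}{1-\eta},\qquad\beta=\frac{g-f}{u_kz^k},\qquad\delta=\beta-\alpha.
\]
Their coefficients satisfy
\begin{equation}\label{coefficients}
\alpha_j=\frac{D_j-\eta}{1-\eta}f_j,\qquad\beta_j=\frac{D_{j+k}-1}{\omega(\eta-1)}f_{j+k}.
\end{equation}
Each of $g,\alpha,\beta$ is $f$ times a power series that depends only on $u$ and $\eta$ and has constant term $1$. The series $\delta/f$ is nonzero. Otherwise we would have $u=(1+\omega\eta z^k)/(1+\omega z^k)$, which has a pole on the unit circle. Hence
\[
\delta=(cz^a+\cdots)f,\qquad c\neq0,\quad a\geq1,
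\]
where the series in parentheses is independent of $f$.

A {\it prefix at $j$} is a tuple $(f_0,\ldots,f_{j-1})$ that begins some member of $X$. Its {\it continuations} are the possible values of $f_j$. A prefix at $j$ determines $g_j-f_j$, $\beta_j-f_j$, and $\delta_j$. The prefix and a continuation together determine $\delta_{j+a}$, and distinct continuations give distinct values. Thus
\begin{equation}\label{unique}
\text{at most one continuation of a prefix at $j$ gives }\delta_{j+a}=0.
\end{equation}

\smallskip
{\it Step 2: where choices occur.}
If $j\geq0$, $D_j=1$, and $D_{j+k}\neq1$, call $\{j,j+k\}$ a {\it domino} with {\it start} $j$ and {\it end} $j+k$. Dominoes lie in $\{0,\ldots,\ell-1\}$. They are pairwise disjoint, since no position is both a start and an end. The other positions in this range are {\it uncovered}. A domino is {\it full} if $D_{j+k}=\eta$, and {\it partial} otherwise. There are no partial dominoes when $p=2$.

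If $j$ is not a start, every prefix at $j$ has just one continuation. Indeed, either $D_j\neq1$ and $f_j=(g_j-f_j)/(D_j-1)$, or $\beta_j=0$ and $f_j=-(\beta_j-f_j)$.

If $j$ is a start, then $\alpha_j=f_j$, so \eqref{coefficients} gives
\[
f_j\in\mu_p,\qquad f_j+\delta_j\in\rho\mu_p,\qquad\text{where }\rho=\frac{D_{j+k}-1}{\eta-1}.
\]
For a full domino, $\rho=1$. There are at most $p$ continuations, and by Lemma \ref{roots}(iii) only one if $\delta_j\neq0$.

For a partial domino, $\rho\notin\mu_p$. Otherwise $D_{j+k}-1\equiv\eta-1\pmod{\lambda^2}$, contrary to Lemma \ref{roots}(ii). So $\delta_j\neq0$, and $f_j$ lies on two circles with different centers. There are therefore at most two continuations.

\smallskip
{\it Step 3: three kinds of start.}
A start $j$ is of
\begin{itemize}
\item kind I if $j+a$ starts a full domino;
\item kind II if it is not of kind I, and $\{j+a,j+a+k\}$ contains an uncovered position or the end of a partial domino;
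\item kind III otherwise.
\end{itemize}
The kind does not depend on $f$.

Let $j$ be of kind III and put $i=j+a$. We claim that $\delta_i=0$ for all $f\in X$. This is clear if $i\geq\ell$, so let $i<\ell$. Then $i$ is not a start, for otherwise $j$ would be of kind I or II. So $i$ is the end of a full domino, and $\alpha_i=0$ by \eqref{coefficients}. If $\beta_i$ were nonzero, then $D_{i+k}\neq1$, so $i+k$ would be less than $\ell$ and not a start. Nor could it be an end, since $i$ is not a start. It would thus be uncovered, which is excluded. This proves the claim. By \eqref{unique}, a prefix at a start of kind III has just one continuation.

\smallskip
{\it Step 4: weights.}
Put $\xi=1/\kappa_p$. Put $\tau=1$ if $p=2$, and $\tau=0.95$ if $p$ is odd. Then
\begin{equation}\label{ineq1}
p\xi^3\leq1,\qquad\xi^2+(p-1)\xi^4\leq\tau,
\end{equation}
and for odd $p$ also
\begin{equation}\label{ineq2}
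2\xi^2\leq1,\qquad\xi(\tau+\xi^2)\leq1,\qquad\xi(1+\xi^3)\leq1.
\end{equation}
Indeed, for $p=2$ we have $\xi^2+\xi^4=1$ and $\xi^3<0.49$. For odd $p$ we have $p\xi^3=1$ and $\xi<0.694$, which gives \eqref{ineq2}. In that case $\xi^2+(p-1)\xi^4=\xi+\xi^2-\xi^4$, which increases on $[0,0.694]$ and is less than $0.944$ there.

For $f\in X$ and each start $j$, define a number $r_j\in(0,1]$. If the domino is partial, put $r_j=\xi$. If it is full, use the following table.
\[
\begin{array}{c|cc}
r_j&\delta_j=0&\delta_j\neq0\\\hline
\text{kind I or III}&\tau&\xi^2\\
\text{kind II}&1&\xi^3
\end{array}
\]
Let $t_j$ be $r_{j+a}$, $\xi$, or $1$ according as $j$ is of kind I, II, or III. Put
\[
w_j=\xi^2t_j/r_j\quad\text{if $j$ is a start},\qquad w_j=1\quad\text{otherwise}.
\]
Then $r_j$ depends only on $f_0,\ldots,f_{j-1}$, and $w_j$ only on $f_0,\ldots,f_j$.

For every prefix at $j$, the sum of $w_j$ over its continuations is at most $1$. This is clear if $j$ is not a start. For starts there are three cases.
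\begin{itemize}
\item {\it Full domino, $\delta_j\neq0$.} There is one continuation. Its weight is $t_j\leq1$ for kinds I and III, and $1$ for kind II.
\item {\it Full domino, $\delta_j=0$.} For kind I, \eqref{unique} shows that all continuations but at most one have $t_j\leq\xi^2$. So the sum is at most $\xi^2(1+(p-1)\xi^2)/\tau$. For kind II it is at most $p\xi^3$, and for kind III it is $\xi^2/\tau$. Now use \eqref{ineq1}.
\item {\it Partial domino.} Here $p$ is odd, $w_j=\xi t_j$, and there are at most two continuations. For kind I, \eqref{unique} bounds the sum by $\xi(1+\xi^3)$ if $j+a$ is of kind II, and by $\xi(\tau+\xi^2)$ otherwise. For kind II the sum is at most $2\xi^2$, and for kind III it is $\xi$. Now use \eqref{ineq2}.
\end{itemize}
Summing successively over $f_{\ell-1},\ldots,f_0$, we obtain
\begin{equation}\label{kraft}
\sum_{f\in X}\ \prod_{j=0}^{\ell-1}w_j\leq1.
\end{equation}

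\smallskip
{\it Step 5: the weight of one sequence.}
Suppose there are $n_1$ uncovered positions and $n_2$ dominoes, so that $n_1+2n_2=\ell$. To each start $j$ of kind I, assign the domino starting at $j+a$. To each start of kind II, assign one uncovered position or partial domino that witnesses its kind. The assigned position, or the end of the assigned domino, lies in $\{j+a,j+a+k\}$. These sets are disjoint for distinct starts, so nothing is assigned twice.

Fix $f\in X$. If $j$ is assigned the domino with start $i$, then $t_j=r_i$. If it is assigned an uncovered position, then $t_j=\xi$. Otherwise $t_j=1$. Since $\xi$ and all $r_i$ are at most $1$, the products over all starts satisfy $\prod t_j\geq\xi^{n_1}\prod r_j$. Hence $\prod_jw_j\geq\xi^{2n_2+n_1}=\xi^\ell$, and \eqref{kraft} gives $|X|\leq\xi^{-\ell}$.
\end{proof}

\section{Proof of Theorem \ref{count}}\label{countproof}

It remains to show that subexponentially many ratios account for all equivocal sequences. The {\it Mahler measure} of $B=c\prod_i(z-\rho_i)$ is $M(B)=|c|\prod_i\max(1,|\rho_i|)$. It is multiplicative and at least $|B(0)|$. By Landau's inequality, it is at most the Euclidean norm of the coefficients.

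We need to count polynomials of degree at most $n$ and measure at most $T=n^{1/4}$. Even over $\Z$, the bound $T^{(1+o(1))n}$ of Dubickas and Konyagin \cite{DK} is too large for our purpose, so we prove a sufficient estimate directly. The first lemma uses piecewise linear approximation in the manner of the entropy estimates of Birman and Solomjak \cite{BS}.

\begin{lemma}\label{majorant}
Let $n$ be an integer and $L$ a real number with $1\leq L\leq n$. There is a set $\mathcal W$ of at most $2^{186n/L}$ power series with constant term $1$ such that, for every nonzero $B\in\C[z]$ of degree at most $n$, some $W\in\mathcal W$ satisfies
\[
\sum_{j\geq0}|(WB)_j|^2\leq e^{24L}M(B)^2.
\]
\end{lemma}
\begin{proof}
On the unit circle, $|B(z)|=M(B)\prod_{i=1}^n|1-a_iz|$ for some $a_i$ with $|a_i|\leq1$. Put $r=1-L/n$. The map $w\mapsto(1-w)/(1-rw)$ takes the closed unit disk to the disk with diameter $[0,2/(1+r)]$, and $(2/(1+r))^n\leq e^L$. Therefore
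\begin{equation}\label{smooth}
|B(e^{i\theta})|\leq M(B)e^{L+U(\theta)},\qquad U(\theta)=\sum_{j=1}^n\log|1-ra_je^{i\theta}|.
\end{equation}
The function $U$ has mean $0$. For $|w|\leq r$, the second derivative of $\log|1-we^{i\theta}|$ has modulus at most $|w|/|1-we^{i\theta}|^2$. The integral of this bound is $2\pi|w|/(1-|w|^2)\leq\pi/(1-r)$. Thus $\int_0^{2\pi}|U''|\leq\pi n^2/L$.

Put $K=3\lceil n/L\rceil$, $h=2\pi/K$, and $\theta_j=jh$, with indices modulo $K$. The numbers $e_j=h\int_{\theta_{j-1}}^{\theta_{j+1}}|U''|$ satisfy
\[
\sum_je_j\leq\frac{4\pi^2n^2}{KL}\leq5KL,\qquad|U(\theta_{j+1})-2U(\theta_j)+U(\theta_{j-1})|\leq e_j.
\]
On $[\theta_j,\theta_{j+1}]$, the function $U$ differs from its linear interpolant by at most $\min(e_j,e_{j+1})$. In particular, the interpolant has mean at most $5L$.

Let $v_j=\lceil(U(\theta_j)+e_j)/L\rceil$, and let $V$ be the periodic piecewise linear function with $V(\theta_j)=Lv_j$. Then $V\geq U$. Since $0\leq Lv_j-U(\theta_j)\leq e_j+L$, the mean $\nu$ of $V$ is at most $11L$, and
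\[
\sum_j|v_{j+1}-2v_j+v_{j-1}|\leq5K+4\cdot6K=29K.
\]
At most $2^K\binom{30K}K\leq2^{31K}$ integer vectors have $K$ entries whose absolute values sum to at most $29K$. The second differences of a periodic sequence determine it up to an additive constant. So, as $B$ varies, there are at most $2^{31K}\leq2^{186n/L}$ possible functions $V-\nu$.

For each of them, let $W$ be the bounded outer function on the unit disk with boundary modulus $e^{\nu-V}$ and $W(0)>0$. Then $W(0)=1$, because $\nu-V$ has mean $0$. By \eqref{smooth}, $|WB|\leq e^{12L}M(B)$ almost everywhere on the circle. Parseval's identity completes the proof.
\end{proof}

For nonzero $B\in\OO[z]$, put $H(B)=\prod_\sigma M(\sigma B)^{1/d}$.

\begin{lemma}\label{few}
For $n\geq2$, the number of normalized $B\in\OO[z]$ with $\deg B\leq n$ and $H(B)\leq n^{1/4}$ is at most $\exp(O_p(n/\log n))$.
\end{lemma}
\begin{proof}
We may assume that $n$ is large. Apply Lemma \ref{majorant} with $L=(\log n)/96$, so that $e^{24L}=n^{1/4}$. Given $B$, each $M(\sigma B)$ is at least $1$, and hence at most $n^{d/4}$. Put $T_\sigma=\lceil M(\sigma B)\rceil$ and $T=\prod_\sigma T_\sigma^{1/d}\leq2n^{1/4}$. Choose $W_\sigma\in\mathcal W$ so that the coefficients $y_{\sigma,j}$ of $W_\sigma\cdot\sigma B$ satisfy
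\[
\sum_j|y_{\sigma,j}|^2\leq n^{1/4}T_\sigma^2.
\]
Let $I$ be the set of $j\in\{0,\ldots,n\}$ such that $|y_{\sigma,j}|\geq T_\sigma/(2T)$ for some $\sigma$. Then $|I|\leq4dT^2n^{1/4}\leq16dn^{3/4}$. So the data $(T_\sigma)_\sigma$, $(W_\sigma)_\sigma$, $I$ take at most $\exp(O_p(n/\log n))$ values.

Suppose that $B$ and $B'$ have the same data and agree in all degrees below $j$. Since $W_\sigma(0)=1$, the algebraic integer $\Delta=B_j-B_j'$ satisfies $\sigma\Delta=y_{\sigma,j}-y'_{\sigma,j}$. If $j\notin I$, then $\prod_\sigma|\sigma\Delta|<\prod_\sigma(T_\sigma/T)=1$, so $\Delta=0$. If $j\in I$, then $|\sigma\Delta|\leq2n^{1/8}T_\sigma$ for all $\sigma$, which leaves $n^{O_p(1)}$ possibilities. Hence at most $\exp(O_p(n^{3/4}\log n))$ polynomials share the same data.
\end{proof}

We now prove Theorem \ref{count}. Let $f$ be a normalized equivocal $p$-ary sequence of length $\ell$. By Lemma \ref{flip}, $f=AB$ with $A\neq A^*$, $B\neq B^*$, and $AB^*$ $p$-ary. The sequence $A^*B=(AB^*)^*$ is also $p$-ary, so the roles of $A$ and $B$ are symmetric.

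Every $\sigma f$ is $p$-ary, so Landau's inequality gives $H(A)H(B)=H(f)\leq\ell^{1/2}$. We may therefore assume that $H(B)\leq\ell^{1/4}$. By Lemmas \ref{integral} and \ref{few}, there are at most $\exp(O_p(\ell/\log\ell))$ possibilities for $B$.

The ratio $u=B^*/B=AB^*/f$ satisfies the hypotheses of Proposition \ref{fixed}, and $X(u)$ contains $\omega f$ for every $\omega\in\mu_p$. Each $B$ thus accounts for at most $\kappa_p^\ell$ of the sequences counted by $E_p(\ell)$. This proves the upper bound.

For the lower bound, let $\ell=3s$ with $s\geq3$. The sequence $B=1+z+\zeta z^2$ has $B^*=1+\zeta z+\zeta z^2\neq B$. By Lemma \ref{product}, there are at least $p\cdot(p-1)p^{s-2}$ distinct equivocal sequences $\omega A(z^3)B(z)$. \qed

\section{Generalized palindromes and volumes}\label{volumeproof}

\begin{proof}[Proof of Corollary \ref{volumes}]
For (i), let $f=f^*$ be normalized and $m$-ary. Suppose that $g\neq f$ is a normalized $m$-ary sequence equicorrelational to it, so that $gg^*=f^2$. Let $k\geq1$ be least with $g_k\neq f_k$. As power series,
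\[
g+g^*-2f=(g-f)^2/g,
\]
and the right side is divisible by $z^{2k}$. So $f_k=(g_k+g_k^*)/2$. All three numbers lie on the unit circle, which forces $g_k=f_k$, a contradiction.

For (ii), let $f$ be normalized and $m$-ary of length $\ell$. Since $p\nmid\ell$, the polynomial $\red f=J_\ell$ is squarefree. So $f$ is squarefree, and its irreducible factors have pairwise coprime reductions. Call a normalized divisor $B$ of $f$ {\it admissible} if $(\red B)^*=\red B$. This says that the set of normalized irreducible factors of $\red B$ is stable under $*$. The admissible divisors are therefore closed under greatest common divisors and under $B\mapsto f/B$. It follows that $f=B_1\cdots B_s$, where the $B_i$ are the minimal nonconstant admissible divisors, and that the admissible divisors are exactly the subproducts.

As $m\in\{2,3,4\}$, the condition $|\eps(B)|=1$ in Lemma \ref{flip} is automatic. So the normalized $m$-ary sequences equicorrelational to $f$ are the products $C_1\cdots C_s$ with $C_i\in\{B_i,B_i^*\}$. The polynomials $B_iB_i^*$ have pairwise coprime reductions, so they are pairwise coprime by Lemma \ref{integral}. Distinct tuples $(C_i)$ thus give distinct products. Hence $N'$ is a power of $2$, and so is $\lceil N'/2\rceil$.
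\end{proof}

\section{Unequivocal integers}\label{lengthproof}

Here $m=2$, so $\OO=\Z$ and reduction is modulo $2$.

\begin{proof}[Proof of Proposition \ref{lengths}]
By Lemma \ref{product}, every product $st$ with $s,t\geq3$ is equivocal. The only positive integers not of this form are $1$, $8$, the primes, and their doubles.

Now let $2$ and $-1$ generate $(\Z/q\Z)^\times$, and put $\Phi=J_q\in\F_2[z]$. Call $S\in\F_2[z]$ {\it symmetric} if $z^eS(1/z)=S$ for some $e$. Squaring and inversion together act transitively on the roots of $\Phi$. So all these roots have the same multiplicity in any nonzero symmetric polynomial.

Suppose that $f$ is a normalized equivocal binary sequence of length $q$ or $2q$. By Lemma \ref{flip}, $f=AB$ with $A\neq A^*$ and $B\neq B^*$, where
\begin{equation}\label{four}
AB,\qquad AB^*,\qquad A^*B,\qquad A^*B^*
\end{equation}
are all binary, $A\equiv A^*$ and $B\equiv B^*$ modulo $2$, and $\red A,\red B$ are symmetric. Since $1$ and $1\pm z$ are fixed by $*$, both $A$ and $B$ have degree at least $2$.

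For length $q$ we have $\red A\red B=\Phi$, which forces one factor to be constant. So $q$ is unequivocal.

For length $2q$ we have $\red A\red B=(1+z)\Phi^2$. After exchanging the factors if necessary, $\red A=1+z^q$ and $\red B=\Phi$. Define integer polynomials
\[
S=(A-A^*)/2,\qquad Q=(B-B^*)/2.
\]
Each of $AQ$ and $SB$ is half the difference of two distinct binary sequences from \eqref{four}, so $\red S$ and $\red Q$ are nonzero. We also have
\[
z^qS(1/z)=\pm S,\qquad z^{q-1}Q(1/z)=\pm Q,\qquad S(0)=Q(0)=0.
\]
Thus $\red S/z$ and $\red Q/z$ are nonzero symmetric polynomials of degree less than $q-1$. Neither is divisible by $\Phi$, so
\begin{equation}\label{coprime}
\red S\red Q\text{ is coprime to }\Phi.
\end{equation}

At a position $j$ with $0\leq j<2q$, write the terms of the four sequences in \eqref{four} as $s,sx,sy,sw$, with $s,x,y,w\in\{\pm1\}$. The coefficient $(SQ)_j=s(1-x-y+w)/4$ is an integer, which forces $w=xy$. Consequently
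\begin{equation}\label{termwise}
(SQ)_j=s\,\frac{1-x}2\cdot\frac{1-y}2\equiv(AQ)_j\,(SB)_j\pmod2.
\end{equation}

A polynomial over $\F_2$ of degree less than $2q$ is divisible by $1+z^q$ exactly when its coefficients at $j$ and $j+q$ agree for $0\leq j<q$. Certainly $\red A\red Q$ is divisible by $1+z^q$. Since $q$ is odd, the coefficients of $\red S$ pair off under $j\mapsto q-j$, so $\red S(1)=0$. Hence $\red S\red B=\red S\Phi$ is also divisible by $1+z^q$. By \eqref{termwise}, so is $\red S\red Q$. This contradicts \eqref{coprime}, so $2q$ is unequivocal.
\end{proof}

\end{document}
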